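# The accuracy of an untrained quantum resource plateaus at two spare qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a generative model can sample a typical target when its only randomness is one measurement of an untrained (Haar random) quantum state. Let the target be a uniformly random distribution on $n_y$ bits, and let the state have $n_y+s$ qubits. The least total variation error over all classical post-processings is $2^{-(\theta_s+o(1))n_y}$, where $\theta_0=1/2$, $\theta_1=5/3$, and $\theta_s=2$ for every fixed $s\ge2$. The plateau lasts until $2^s$ is of order $n_y$, after which the error is doubly exponentially small in $s$. By comparison, $n_y+s$ fair coins have exponent zero, whilst an explicit state, chosen without seeing the target, has exponent at least $2^s-1$.

## I. Introduction

Measured quantum states have been proposed as latent distributions for otherwise classical generative models [1]. Herbert [2] examined whether an *untrained* state can be valuable in this role. In his model the measurement outcome is processed by an arbitrary reversible classical circuit, and each resulting output distribution is a *computational effect*. He showed that a Haar random state almost surely has the greatest possible number of effects, and that any state with the same effects achieves them at the same average cost.

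Counting the effects does not reveal where they lie. They may be spread throughout the probability simplex, or clustered far from most targets. We therefore ask: **how close does the nearest effect of an untrained state come to a typical target?** To avoid matching the resource to the problem, we draw the target uniformly from the simplex, independently of the state.

Let the output take $M=2^{n_y}$ values, and let the state have $s$ more qubits than the output has bits. The main result, Theorem 17 in Section III, gives the following errors, up to factors $M^{o(1)}$.

| Spare qubits | Least error | Obstruction |
|---|---|---|
| $s=0$ | $M^{-1/2}$ | majorisation |
| $s=1$ | $M^{-5/3}$ | the $M^{2/3}$ or so likeliest outputs |
| $s=2,3,\dots$ | $M^{-2}$ | the single least likely output |

Section IV locates the end of the plateau. It also shows that an untrained state is exponentially more accurate than the same number of fair coins and, for fixed $s\ge2$, exponentially less accurate than a designed state.

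### A. Random number conversion

Approximating one distribution by a function of another is a classical problem of information theory [3, 4], and the same quantity, with a restricted function class, is used to compare latent distributions in Ref. [1]. For a uniform source it is a rounding problem, whose optimal solutions are known [5]. For a general source, the standard greedy construction [3] has error at most $M$ times the largest source probability. That bound does not tend to zero here for any fixed $s$.

The closest precedent for $s=0$ is the theorem of Cunden *et al.* [6] that two independent uniform probability vectors are almost never comparable under majorisation. Our lower bound in that case quantifies the same obstruction, and our upper bound is the usual sorted matching. To our knowledge, no bound better than this $M^{-1/2}$ was known for any fixed $s$.

### B. Analogy with number partitioning

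Choosing the post-processing amounts to dividing random numbers into groups with prescribed sums. Sharp results on random number partitioning, such as Refs. [7, 8], concern a fixed number of large groups. Here the number of groups grows and their average size stays bounded, as in probabilistic bin packing [9]. For $s\ge1$, however, the error we obtain, *summed over all groups*, is far smaller than one typical number.

The construction uses Lueker's theorem on random subset sums [10] and the colouring theorem of Pippenger and Spencer [11]. Passing the leftovers of one approximate matching into the next is an idea borrowed from iterative absorption [12].

## II. A packing problem for generative models with quantum states as resources

Let the resource have $n_q=n_y+s$ qubits, where $s\ge0$. Write $M=2^{n_y}$, $r=2^s$ and $N=rM$.

**Definition 1.** For distributions $p$ on $[N]$ and $q$ on $[M]$, let
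$$\Delta(p,q)=\min_{f:[N]\to[M]}\ \frac12\sum_{j=1}^M\big|p(f^{-1}(j))-q_j\big|.$$

**Remark 2.** This is the distance from $q$ to the nearest effect in the model of Ref. [2, Definition 3], with no input, no additional random bits, and at least $n_y$ workspace bits. Every permutation in that model induces a function $f$, and every $f$ is induced by the permutation $(w,z)\mapsto(w\oplus f(z),z)$.

**Definition 3.** Let $\Delta_s=\Delta(p,q)$, where $p$ is the measurement distribution of a Haar random state and $q$ is an independent uniform point of the simplex.

It is standard that $p$ is itself uniform on its simplex. It may thus be generated by normalising $N$ independent exponential variables, or as the spacings of $N-1$ independent uniform cuts of $[0,1]$.

**Lemma 4.** *The errors can be coupled so that $\Delta_0\ge\Delta_1\ge\Delta_2\ge\cdots$.*

*Proof.* Use one target, and initial segments of one sequence of cuts. Deleting cuts merges outcomes, which is a post-processing. ∎

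We usually multiply $p$ and $q$ by a common factor $S$, and call their entries *items* and *bins* respectively. The *gap* of a bin is its size minus the total size of the items assigned to it. Its *deviation* is the absolute value of its gap.

**Remark 5.** If some of the items fill all bins but one with total deviation $E$, then putting the remaining items in the last bin gives $\Delta\le E/S$.

Logarithms are natural and $M\to\infty$. We write *whp* for probability $1-o(1)$, and *wop* (with overwhelming probability) for probability $1-M^{-\omega(1)}$. Polynomially many wop events may be intersected. We repeatedly use the Chernoff bound: a sum of independent variables in $[0,\Lambda]$ with mean $\mu$ is wop within $O(\sqrt{\Lambda\mu}\log M+\Lambda\log^2M)$ of $\mu$. The same holds for Poisson variables, with $\Lambda=1$.

## III. The error exponents of an untrained state are 1/2, 5/3 and 2

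### A. Three obstructions

**Lemma 6.** *We have $\mathbb E\Delta_0=O(M^{-1/2})$ and $\lim_{c\downarrow0}\limsup_M\Pr(\Delta_0<cM^{-1/2})=0$.*

*Proof.* Take items $x_i=X_i/\bar X$ and bins $y_j=Y_j/\bar Y$, where the $X_i,Y_j$ are independent standard exponentials and bars denote sample means. Matching the $X_i$ to the $Y_j$ in sorted order costs
$$\int_0^\infty\big|\#\{i:X_i>t\}-\#\{j:Y_j>t\}\big|\,dt,$$
whose mean is at most $\int_0^\infty\sqrt{2Me^{-t}}\,dt$. Normalising adds at most $M|\bar X-1|+M|\bar Y-1|$. This proves the first claim.

The function $\phi_t(x)=1-e^{-tx}$ is subadditive and $t$-Lipschitz, so
$$G_t:=M^{-1/2}\Big(\sum_j\phi_t(y_j)-\sum_i\phi_t(x_i)\Big)\le2t\sqrt M\,\Delta_0.$$
By Taylor expansion, $\sum_i\phi_t(x_i)$ differs from $\sum_i[\phi_t(X_i)-t(1+t)^{-2}(X_i-1)]$ by a quantity bounded in probability, and likewise for the bins. Any finitely many $G_t$ therefore converge jointly to centred Gaussians with covariance
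$$2\left[\frac1{1+t+u}-\frac1{(1+t)(1+u)}-\frac{tu}{(1+t)^2(1+u)^2}\right].$$
At $t=L,L^2,\dots,L^k$, the correlation matrix tends to the identity as $L\to\infty$. For large $L$, the probability that none of these $k$ Gaussians is positive is thus at most $2^{1-k}$. As $k$ is arbitrary, the second claim follows. ∎

With one spare qubit there are exactly two items per bin. Pairs are too sparse to fit the largest bins well, but a bin can only receive a third item if another receives fewer than two.

**Lemma 7.** *Whp, $\Delta_1\ge M^{-5/3}/(4\log^2M)$.*

*Proof.* Take $S=2M$, and set
$$k=M^{2/3},\qquad \epsilon=\frac{M^{-4/3}}{\log^2M},\qquad H=2\log\frac{M}{10k}.$$
The density of a bin size is at most $1/2$, and is $O(e^{-H/2})$ above $H$. Two given items sum to more than $H-1$ with probability $O(He^{-H})$. Hence the following hold whp.

1. At least $9k$ bins exceed $H$, by the representation with exponentials.
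2. At most $k$ bins are within $\epsilon$ of zero or of an item, since the expected number is $O(M^2\epsilon)=o(k)$.
3. At most $k$ bins above $H$ are within $\epsilon$ of a sum of two items, since the expected number is $O(M^3He^{-3H/2}\epsilon)=O(k/\log M)$.

Suppose that an assignment of all the items has total deviation at most $k\epsilon$. Then at most $k$ bins deviate by more than $\epsilon$. By (2), at most $2k$ bins hold fewer than two items, and so at most $4k$ hold more than two. By (3), at most $2k$ bins above $H$ hold exactly two. At most $8k$ bins therefore exceed $H$, contradicting (1). Thus $\Delta_1\ge k\epsilon/(2S)$. ∎

**Lemma 8.** *For all $s\ge0$, $K\ge1$ and $\epsilon\le M^{-2}$,*
$$\Pr(\Delta_s\le\epsilon)\le e^{-K/2}+2\epsilon M^2e^{2r\sqrt{K+1}}.$$

*Proof.* The least target probability satisfies $\Pr(q_{\min}>t)=(1-Mt)_+^{M-1}$. It therefore has density at most $M^2$, and exceeds $K/M^2$ with probability at most $e^{-K/2}$.

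By the representation with cuts, $k$ given entries of $p$ sum to at most $t$ with probability at most $(Nt)^k/k!$. The expected number of subsets with sum at most $t$ is then at most
$$\sum_{k\ge0}\frac{(N^2t)^k}{k!^2}\le e^{2N\sqrt t}.$$
If $\Delta_s\le\epsilon$, some subset sum is within $\epsilon$ of $q_{\min}$. Take $t=(K+1)/M^2$ and use the independence of $p$ and $q$. ∎

### B. Preliminaries

The matching upper bounds rest on two published results.

**Theorem 9** (Ref. [10, Corollary 2.5]). *There is an absolute constant $C$ with the following property. Given $n\ge C\log(2/\delta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\delta$ every point of $[-1/2,1/2]$ is within $\delta$ of a subset sum.*

**Theorem 10** (Ref. [11]; Ref. [13] for irregular hypergraphs). *For each $\theta>0$ there is $\delta>0$ such that, for large $D$, every 3-uniform hypergraph with degrees at most $D$ and codegrees at most $\delta D$ has its edges covered by at most $(1+\theta)D$ matchings.*

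The first lets a few small items finish a bin almost exactly.

**Lemma 11.** *There is an absolute $c_0>0$ such that, for large $k$, a set of $k$ independent uniform items from $[u,1.1u)$ has the following property with probability at least $1-e^{-c_0k}$. For some $a\in[0,1.1ku]$, every point of $[a,a+3u]$ is within $ue^{-c_0k}$ of a subset sum.*

Call such a set a *purse*.

*Proof.* Pair the items. The difference within a pair has a triangular law, which contains the uniform law on $[-u/20,u/20]$ as a mixture component of weight $1/2$. Except with probability exponentially small in $k$, at least $k/5$ differences come from this component. Divide them into 60 batches and apply Theorem 9 to each. Their subset sums then approximate all of $[-1.5u,1.5u]$. Selecting one item from each pair realises the sum of the second members plus any subset sum of the differences. ∎

**Lemma 12.** *Suppose that at most $e^{c_0k}$ bins remain open. Let each be attached to an interval $[u,1.1u)$ with $u\le u_*$, and have gap $g\ge1.1ku$. Assume that:*

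1. *each open bin has its own purse of $k$ unassigned items from its interval and, if $u<u_*$, its own further $\lceil g/u\rceil$ such items;*
2. *every unassigned item has size at most $3u_*$;*
3. *the total size of the unassigned items exceeds the total open gap by at least $2ku_*$.*

*Then every open bin can be filled with deviation at most $u_*e^{-c_0k}$.*

*Proof.* To fill a bin, add items of size at most $3u$ from outside its purse until the gap lies in the purse's interval $[a,a+3u]$. Then finish with the purse, and release its unused items.

Treat the bins with $u<u_*$ first, using their reserved items. For each remaining bin, use any unassigned items outside the purses of bins still open. The deviation accumulated so far is at most $u_*$, and each other purse totals at most the gap of its own bin. The available items therefore total at least $g+2ku_*-u_*-1.1ku_*\ge g$. ∎

Purses can be afforded for only a few bins, so most bins must be filled by pairs. In the next lemma one of the three sets is almost arbitrary, which will allow leftovers to be reused. Put $\Lambda=\log^3M$ and $D=\log^6M$.

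**Lemma 13.** *Fix $0<\theta<1/20$. Let $D\le t\le M^2$, $W>0$ and $\epsilon=DW/t^2$. Let $A\subset[-\theta W,\theta W]$ be a fixed set of $t$ points, with at most $\Lambda$ in any interval of length $2\epsilon$. Let $B$ and $C$ be independent iid samples of size $t$, whose densities are at most $(1+\theta)/(2W)$ everywhere and at least $(1-\theta)/(2W)$ on $[-(1-\theta)W,(1-\theta)W]$. Then wop there are at least $(1-10\theta)t$ disjoint triples $(a,b,c)\in A\times B\times C$ with $|a+b+c|\le\epsilon$.*

*Proof.* Form the hypergraph of all such triples. Since $t\epsilon/W\le1$, wop $B$ and $C$ also have at most $\Lambda$ points in any interval of length $2\epsilon$. All codegrees are then at most $\Lambda=o(D)$.

Given such a $B$, the degree of a vertex in $A\cup B$ is a sum of independent contributions from the points of $C$. Each is at most $\Lambda$, and the total mean is at most $(1+\theta)D$. For vertices in $C$, exchange the roles of $B$ and $C$. Thus wop all degrees are at most $(1+2\theta)D$.

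Wop at least $(1-5\theta)t$ points of $B$ satisfy $|b|\le(1-3\theta)W$. As $\epsilon\le\theta W$, each has mean degree at least $(1-\theta)D$, and wop degree at least $(1-2\theta)D$. There are therefore at least $(1-7\theta)tD$ edges. Theorem 10 covers them by at most $(1+\theta)(1+2\theta)D$ matchings, and the largest suffices. ∎

Since a bin will receive two items of about half its size, it is convenient to index bins by their *half-sizes*.

**Lemma 14.** *Fix $\eta>0$. Let $I\subset[0,\infty)$ be an interval of length $\ell\le1$, let $\lambda(z)=(1+o(1))Me^{-z}$ uniformly on $I$, and put $m=\int_I\lambda$. Let the items and half-sizes be independent Poisson processes on $I$ with intensities $2\lambda$ and $\lambda$. If $b\ge\max(m^{2/3},M^\eta)$, then wop some of the bins can be filled with two items each, with total deviation at most $\ell M^\eta/b$, leaving at most $bM^\eta$ items and bins unused.*

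*Proof.* Let $\kappa\ge2$ be an absolute integer constant specified below, and let $K\ge4\kappa$ be a large integer depending on $\eta$. If $m\le K^3b$, fill no bins. Otherwise choose the integer $h\ge3$ with $b\le mK^{-h}<Kb$. Put $w_i=K^{i-h}$ and $t_i=\kappa^it_0$, where $t_0$ is the largest integer such that
$$m':=\frac{t_0}{w_0}+2\sum_{i=0}^{h-2}\frac{t_i}{w_i}\le m\big(1-b^{-1/2}\log^2M\big).\tag{1}$$
Then $b/5\le t_0\le Kb$. Also $m'=m-O(b\log^2M)$, because $m\le b^{3/2}$.

The *position* of an item or half-size is its quantile under the density $\mu=\lambda/m$. To *draw* from a window means to take fresh independent points with uniform positions in that window. We check below that the Poisson processes supply all the draws.

For $0\le i\le h-2$ and each $v\in V_i:=w_i\mathbb Z\cap[w_{i+1},1-w_{i+1}]$, we construct a *bundle*. This consists of $t_i$ unused bins and $2t_i$ unused items, with positions within $2w_i$ of $v$. At level zero, draw the bundle from $v\pm w_0/2$.

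*Processing a bundle.* Draw $4t_i$ items from $v\pm w_{i+1}$ and $2t_i$ bins from $v\pm w_{i+1}/2$. Let $z_v$ have position $v$, and put $W=w_{i+1}/\mu(z_v)$. Represent an item $x$ by $x-z_v$, and a bin of half-size $z$ by $2(z_v-z)$.

We have $\mu=\Theta(1/\ell)$ and $w_{i+1}\le1/K$, so $\mu=(1+O(1/K))\mu(z_v)$ on these windows, with absolute constants. The fresh points thus satisfy the density hypotheses of Lemma 13 for some $\theta=O(1/K)$, and the bundle lies in $[-\theta W,\theta W]$. The spacing hypothesis holds wop for all bundles at once, since the tolerance is $O(D\ell/b^2)=o(\ell/m)$ and the intensities are $O(m/\ell)$.

Apply Lemma 13 twice, conditionally on the bundle. First take $A$ to be its $t_i$ bins, with two sets of $t_i$ fresh items. Then take $A$ to be its $2t_i$ items, with the other $2t_i$ fresh items and the $2t_i$ fresh bins. Of the $3t_i$ bins involved, at most $30\theta t_i\le\kappa t_i/K$ remain unused; this fixes $\kappa$. Exactly twice as many items remain unused.

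*Forming the next level.* For $v\in V_{i+1}$, pool the leftovers from the $K$ points $v+jw_i\in V_i$, $0\le j<K$. They include at most $t_{i+1}$ bins. Empty some of the bins just filled at these points, so that exactly $t_{i+1}$ are unused. All the positions are within $2w_{i+1}$ of $v$, so this is a bundle.

*Supply.* At each position the draws have total intensity at most $m'$ for bins and $2m'$ for items. By (1) and Poisson thinning, each draw of $t$ points can be given its own independent Poisson process of mean at least $t(1+b^{-1/2}\log^2M)$. As $t\ge b/5$, wop this contains at least $t$ points.

*Accounting.* We have $|V_i|\ge1/w_i-2K$, and at each level the leftovers of only $O(K^2)$ bundles are not passed on. The number of filled bins is therefore
$$m'-O_K\Big(\sum_it_i\Big)=m-O_K(b\log^2M+b\kappa^h).$$
Since $K^h\le M$, taking $K$ large gives $\kappa^h\le M^{\eta/2}$. Wop there are $m+O(b)$ bins and $2m+O(b)$ items, which proves the bound on unused points. The total deviation is at most
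$$\sum_i\frac{3t_i}{w_i}\,O\!\left(\frac{D\ell w_{i+1}}{t_i^2}\right)=O\!\left(\frac{KD\ell}{b}\right).\qquad∎$$

### C. Packing a Poisson instance

**Definition 15.** In the *Poisson instance* for $s=1$, the items and bins are independent Poisson processes on $(0,\infty)$ with intensities $\alpha(x)=2Me^{-x}$ and $\beta(y)=\frac M2e^{-y/2}$. For $s=2$, additionally give each item $x$ an independent exponential variable $Z$ of mean 2. If $Z<\min(x,\tau)$, break the item into pieces $Z$ and $x-Z$. Here $\tau=M^{-\eta}$, for a fixed $0<\eta<10^{-3}$.

**Lemma 16.** *Let $\gamma=2/3$ for $s=1$, and $\gamma=1$ for $s=2$. Wop the Poisson instance has the following property. If no item exceeds $1.1\log M$, and the total item size exceeds the total bin size by at least $1/\log M$, then some of the items fill all the bins with total deviation at most $M^{-\gamma+O(\eta)}$.*

*Proof.* Choose
$$(T,u_0)=\begin{cases}(\tau^{-4}M^{2/3},\ M^{-5/6}),&s=1,\\(\tau^2M,\ \tau^{-18}M^{-1}),&s=2.\end{cases}$$
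Starting at $u_0$, form consecutive *bands* $[u,u+\min(u/10,1))$. Wop no item or half-size exceeds $\log^2M$, so $O(\log^2M)$ bands suffice. Put $b_u=T\tau^4\min(u,1)^\gamma$. In both cases,
$$b_u\ge\max\big\{(M\min(u,1))^{2/3},\,M^\eta\big\}.\tag{2}$$

*Step 1: create a surplus of small items.* We arrange that wop, after inserting or deleting $O(b_u)$ points in each band, the available items and half-sizes in the bands divide as follows.

- **(a)** In each band there are independent Poisson processes of items and half-sizes, with intensities $2\lambda$ and $\lambda$. Uniformly, $(1-o(1))Me^{-z}\le\lambda(z)\le Me^{-z}$.
- **(b)** All other items have size at most $\tau$. In each band below $\tau/2$ they include a homogeneous Poisson process of mean $\Omega\big((T/\tau)(u/\tau)^\gamma\big)$.
- **(c)** There are $O(T)$ other bins in total, all of size at least $\tau$.

No independence is required between (a) and (b), or between bands.

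For $s=2$, the unbroken items together with the pieces $x-Z$ form a Poisson process of intensity $2Me^{-x}\chi(x)$, where
$$\chi(x)=e^{-\min(x,\tau)/2}+\tfrac13\big(1-e^{-3\tau/2}\big).$$
This function is nonincreasing, is at least 1 for $x\le\tau/2$, and equals $1-\tau^2/4+O(\tau^3)$ for $x\ge\tau$. Thin both processes, taking $\lambda(z)=Me^{-z}\min(1,\chi(z))$. The pieces $Z$ have intensity $Me^{-3z/2}$ on $(0,\tau)$. This gives (a)–(c).

For $s=1$, we obtain the surplus by filling some bins with single items. Define
$$\sigma(x)=Tx^{-2}\min(1,x/\tau)^{5/3}\qquad(u_0\le x\le1),$$
with $\sigma=0$ elsewhere. On $[u_0,1]$,
$$\sigma(x)/M\le\rho(x):=\tau^{-6}(Mx)^{-1/3}=o(1).$$
Divide $[u_0,1]$ into consecutive cells $[x,\,x+\sigma(x)/(\alpha(x)\beta(x)))$. The last, incomplete cell affects only $O(\log^2M)$ points and is ignored. Whenever a cell contains exactly one item and exactly one bin (indexed here by its full size), put that item in that bin.

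The expected numbers $a$ and $a'$ of items and bins in a cell are both $\Theta(\sigma/M)$. The resulting deviation is bounded by a sum of independent terms, each at most $1/M$, with total mean $O(\int_{u_0}^1\rho^2)$. It is therefore $O(\tau^{-12}M^{-2/3})$ wop.

Afterwards, a cell has exactly one available item with probability $ae^{-a}(1-a'e^{-a'})$. The probabilities of two or more items are unchanged, as are the locations given the count. The available items are thus within total variation $O(a^3)$ of a Poisson process of intensity $(1-a')\alpha$. The cell's length divided by its left endpoint is $O(a)$, so $a'\alpha=(1+O(a))\sigma$ on it. We may therefore use the intensity $\alpha-\sigma$ instead. Likewise, the available bins are within $O(a^3)$ of a Poisson process of intensity $\beta-\sigma$.

For a band $I$, the cells meeting $I$ are distinct from those meeting $2I$. Coupling cell by cell thus replaces the items and half-sizes in $I$ by *independent* Poisson processes, with intensities
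$$2Me^{-z}-\sigma(z)\qquad\text{and}\qquad Me^{-z}-2\sigma(2z).$$
The expected number of cells where the coupling fails is $O(\rho(u)^2Mu)=O(\tau^{-12}(Mu)^{1/3})$. Wop each holds $O(\log^2M)$ points. Since $Mu\ge M^{1/6}$, wop only $O(b_u)$ points are changed.

Now thin, taking $\lambda(z)=Me^{-z}-\max\{\sigma(z)/2,\,2\sigma(2z)\}$. The surplus items have intensity $(4\sigma(2z)-\sigma(z))_+$. This vanishes above $\tau$, and equals $(2^{5/3}-1)\sigma(z)$ below $\tau/2$. The surplus half-sizes have intensity $\sigma(z)/2$ on $(1/2,1]$, and zero elsewhere. Again (a)–(c) follow.

*Step 2: fill most bins with pairs.* By (2), Lemma 14 applies to (a) in each band, with $b=b_u$. The total deviation is $O(\log^2M/(T\tau^5))$. Undo any triple containing an inserted point.

Call the real points left over from (a), together with the deleted points, *stray*. There are $O(b_u/\tau)$ in each band, and so at most $T\tau^2$ altogether. Every unassigned item larger than $\tau$ is stray.

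*Step 3: exchange large stray items for small ones.* While the largest unassigned item $x$ exceeds $\tau$, choose a bin of size in $[1.1x,1.2x]$ that was neither filled in Step 1 nor previously chosen. Empty it and put $x$ in it, leaving a gap of at least $\tau/10$.

This releases at most two items. They share a band with the bin's half-size, so each is at most $0.66x$. Each original stray item therefore causes at most $2(1.1\log M/\tau)^{\log2/\log1.5}\le\tau^{-2}$ moves. In total there are at most $T\le\tau^2M$ moves.

A suitable bin always exists. Wop, for all $\tau\le x\le1.1\log M$, the window $[1.1x,1.2x]$ contains $\Omega(xMe^{-0.6x})$ bins, of which Step 1 filled a vanishing fraction. For $x\le1$ this exceeds the total number of moves. For $x>1$, the earlier moves used distinct items of size at least $x$. Wop their number is at most
$$\min\{\tau^2M,\ O(Me^{-x}+\log^2M)\}=O(\tau^{0.8}Me^{-0.6x}+\log^2M).$$
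This is $o(Me^{-0.6x})$, since $Me^{-0.6x}\ge M^{0.34}$.

*Step 4: finish with purses.* Call a bin *open* if it is empty or was chosen in Step 3. Put $k=\lceil\log^2M\rceil$. Leave empty all open bins with gap below $2ku_0$, and regard them as closed. Wop this costs $O(Mk^2u_0^2)=M^{-\gamma+O(\eta)}$.

There remain $O(T)$ open bins, and those with gap below $\tau/10$ are empty and stray. The number with gap at most $g$ is therefore $O(T\min(1,g/\tau)^\gamma)$.

Let $[u_*,1.1u_*)$ be the highest band below $\tau/2$, so that $3u_*>\tau$. Attach a bin of gap $g$ to the highest band with $u\le\min(u_*,g/(2k))$. Each band receives $O(kT(u/\tau)^\gamma)$ bins, and Lemma 12 asks for $O(k)$ items for each.

By Lemma 11, wop the homogeneous process in (b) divides into purses, with fewer than $k$ items left over. Only $O(b_u)$ purses contain inserted points. Since $k^2=o(1/\tau)$ and $b_u\le T(u/\tau)^\gamma$, hypothesis 1 of Lemma 12 holds. Step 3 gives hypothesis 2.

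Finally, the closed bins have total deviation $o(1/\log M)$. The unassigned items therefore exceed the open gaps by at least $(1-o(1))/\log M\ge2ku_*$, which is hypothesis 3. Lemma 12 completes the packing with additional deviation $M^{-\omega(1)}$. ∎

### D. Main result: the three exponents

**Theorem 17.** *As $n_y\to\infty$, in probability,*
$$\frac{\log_2(1/\Delta_s)}{n_y}\longrightarrow\begin{cases}1/2,&s=0,\\5/3,&s=1,\\2,&s\ge2\text{ and }2^s=o(n_y).\end{cases}$$

*Proof.* Lemma 6 settles $s=0$. Lemma 7 gives the lower bound on $\Delta_1$. For $s\ge2$, apply Lemma 8 with $\epsilon=M^{-2-\eta}$, letting first $M$ and then $K$ tend to infinity. By Lemma 4, it remains to bound $\Delta_1$ and $\Delta_2$ from above.

Condition the Poisson instance on having $2M$ items, before any breaking, and $M-1$ bins. This event has probability $\Theta(1/M)$. Let $S$ be the total item size, and put $y_M=S-\sum_{j<M}y_j$. Now reweight the law by $\frac12e^{-y_M/2}\mathbf 1\{y_M\ge0\}$.

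The normalising constant is the integral of the product of two gamma densities, each with mean $2M$ and variance $\Theta(M)$. It is therefore $\Theta(M^{-1/2})$. Conditioning and reweighting together increase probabilities by a factor $O(M^{3/2})$, so the property in Lemma 16 still holds wop.

The joint density of the sizes is now proportional to $e^{-3S/2}$ on its support. Hence $x/S$ and $y/S$ are independent uniform points of their simplices. They are also independent of $S$, which is gamma distributed with shape $3M-1$ and rate $3/2$. Whp $S=(2+o(1))M$, no item exceeds $1.1\log M$, and $y_M\ge1/\log M$. Lemma 16 and Remark 5 give $\Delta_1\le M^{-5/3+O(\eta)}$.

For $s=2$, lay the $2M$ items end to end, and cut $[0,S]$ at an independent Poisson process of rate $1/2$. The distance from an item's left end to its first cut, if it has one, realises $Z$. Whp there are at most $2M$ new cuts. Adding uniform cuts until there are exactly $2M$ produces a Haar instance with $4M$ items, which can be merged into those of Definition 15. Thus $\Delta_2\le M^{-2+O(\eta)}$ whp. As $\eta$ is arbitrarily small, the theorem follows. ∎

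## IV. Leaving the plateau takes many spare qubits or a designed state

### A. An untrained state with many spare qubits

**Theorem 18.** *For every $\zeta>0$ there are $c,C>0$ such that, for all large $n_y$ and every $s\ge0$, with probability at least $1-\zeta$,*
$$2^{-C(n_y+2^s)}\le\Delta_s\le2^{-c(n_y+2^s)}.$$

*Proof.* Lemma 8 gives the lower bound, with failure probability at most $\zeta/2$. For the upper bound, choose $A\ge100$ large in terms of $\zeta$, and then $L$ large in terms of $A$. If $r\le L\log M$, Lemmas 4 and 6 suffice. Otherwise put $h=r/A$ and $k=\lfloor h/2\rfloor$, so that $h\ge2\log N$ and $AMe^{-c_0k}=o(1)$.

Take $N$ independent standard exponential items, with sum $S$, and bins $y_j=SY_j/\sum_iY_i$. Whp $y_j\ge rY_j/2$ for all $j$. Daniels' inequality [14] states that an empirical distribution function $F_M$ of a continuous law $F$ satisfies $\Pr(\sup F_M/F>a)\le1/a$. Hence, except with probability $2/A+o(1)$,
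$$\#\{j:y_j\le t\}\le Mt/h\qquad\text{for all }t>0.\tag{3}$$

Set aside the largest bin, whose size is whp at least $h$ and $o(N)$. Whp all items are at most $h$, and those larger than 3 total at most $N/4$. Place the latter one at a time in bins with gap at least $2h$. Such a bin always exists, since the total gap stays above $N/2>2hM$.

Use the intervals $[u,1.1u)$ with $u=1.1^{-i}$, $i\ge0$, and $u_*=1$. Attach a bin of gap $g$ to the largest $u\le\min(1,g/h)$. A bin attached to $u<1$ is empty and smaller than $1.1hu$. By (3), each interval receives at most $1.1Mu$ bins, and Lemma 12 asks for at most $2h$ items for each. The demand is thus at most $2.2Nu/A$, and is zero unless $u\ge1/(1.1M)$.

The exponential law contains the uniform law on each interval with weight at least $u/31$. Whp every required interval therefore has at least $Nu/40$ uniform items: the failure probabilities $e^{-\Omega(Nu)}$ sum to $o(1)$, since $Nu\ge r/1.1$. Group these items into sets of $k$. There are $O(AM)$ groups, so whp all are purses.

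The bin set aside provides an excess of at least $h\ge2k$. Lemma 12 and Remark 5 now give $\Delta_s\le Me^{-c_0k}/S=e^{-\Omega(r)}$. ∎

Together with Lemma 8, this shows that attaining any fixed exponent greater than 2, at a fixed confidence level, takes $\log_2n_y+O(1)$ spare qubits.

### B. Other resources of the same size

Fair coins are the measurement outcomes of $|+\rangle^{\otimes n_q}$, and their effects have probabilities in $N^{-1}\mathbb Z$. For fixed $s$, whp a positive fraction of the numbers $Nq_j$ are at distance at least $1/4$ from the integers. The error is then bounded away from zero. At the other extreme, the best exponent of any resource can be located to within one.

**Theorem 19.** *Fix $s\ge1$ and let $q$ be uniform on the simplex. Every fixed $p$ on $[N]$ has $\Delta(p,q)\ge M^{-r}/8$ whp. There is an explicit $p$, depending only on $M$ and $r$, with $\Delta(p,q)\le M^{-(r-1)+o(1)}$ whp.*

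*Proof.* Project onto the first $M-1$ coordinates. A total variation ball of radius $\epsilon$ lies in an $\ell_1$ ball of radius $2\epsilon$, and so has probability at most $(4\epsilon)^{M-1}$. There are at most $M^N$ effects. For $\epsilon=M^{-r}/8$, the union bound gives $M^r2^{1-M}=o(1)$.

For the construction take $S=M$. The first $M-1$ bins have density $O(\sqrt M)$ relative to independent standard exponentials, so wop events transfer from that model.

Put $B=\lfloor M/\log^{10}M\rfloor$. Expand a size $y$ as $a_1+\dots+a_{r-1}$ plus a remainder in $[0,B^{1-r})$, where $a_1=\lfloor By\rfloor/B$ and $a_d\in B^{-d}\{0,\dots,B-1\}$ for $d\ge2$. For each $d$ and each possible value $a\le\log^2M$, let $\mu_{d,a}$ be the expected number of the $M-1$ exponentials with $a_d=a$. Include
$$\max\big\{0,\lfloor\mu_{d,a}-\sqrt{\mu_{d,a}}\log M\rfloor\big\}$$
items of size $a$. This uses at most $(r-1)M$ items, of total size $M-R$ for some deterministic $R\ge1$.

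Wop all these items can be placed in bins having the corresponding terms, with no term supplied twice. There are $O(B\log^2M)$ pairs $(d,a)$. By Cauchy–Schwarz, the number of terms not supplied is
$$O(\sqrt{MB}\log^2M+B\log^2M)=O(M/\log^3M).$$
Thus at most $M'=\lceil M/\log^2M\rceil$ bins are incomplete, including bin $M$. The complete bins have total gap at most $MB^{1-r}$. Notionally add this to the gap of bin $M$, so that the incomplete gaps sum to $R$.

Let the last $M$ items be $R(1-1/M')^i/M'$ for $0\le i\le M-2$, together with $R(1-1/M')^{M-1}$. (Geometric splitting is similarly used for couplings in Ref. [15].) Put each in turn into the incomplete bin with the largest gap. Every item except the last is a fraction $1/M'$ of the remaining total, and so fits. The final deviation is at most $2MB^{1-r}+M^{-\omega(1)}$. ∎

## V. Discussion

When all resources face the same targets, they differ greatly in accuracy. With two spare qubits, fair coins leave a constant error, an untrained state leaves $M^{-2+o(1)}$, and a designed state leaves at most $M^{-3+o(1)}$. This is consistent with the independence theorem of Ref. [2], which compares only resources having the same effects. It does show that having the greatest number of effects is not enough to approximate well. A Haar random state has too few very small probabilities to reproduce the target's least likely output.

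The advantage over fair coins concerns the size of the latent register. It depends only on the measurement probabilities, so a classical source with those probabilities would do equally well. The post-processing is unrestricted and uses precise knowledge of both distributions, and we make no claim about gate savings, trainability or tolerance to noise.

Two quantitative questions remain. The factors $M^{o(1)}$ in Theorem 17 are not determined for $s\ge1$. Theorem 19 places the best exponent of a designed state in $[2^s-1,2^s]$, which leaves open whether the untrained exponent $5/3$ can be beaten with one spare qubit.
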